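# A sharp Bethe bound for balanced graph cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bethe lower bound for ferromagnetic partition functions holds on every graph, but it does not control the volume of a cut, so it says nothing about bisections beyond the tree uniqueness threshold. We remove this limitation up to the Kesten–Stigum threshold. The two known continuous formulations of the balanced cut problem are opposite ends of a polytope of fractional cuts. We prove that a fractional cut with attractive couplings below the threshold can be rounded, on any graph, to a random cut that has the same vertex marginals, cuts no edge more often, has at least the Bethe entropy, and has exponentially decaying correlations. It follows that in this range, for every fixed degree $\Delta\ge3$ and every volume, random regular graphs have the fewest good cuts among all $\Delta$-regular graphs, to exponential order. In particular they minimize the fixed-magnetization Ising free energy whenever $(\Delta-1)\tanh^2\beta\le1$. No girth or expansion is assumed. For bisections the bound fails beyond this threshold. The method also gives a Bethe lower bound for couplings of both signs when there are no short frustrated cycles.

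## 1. Introduction

Let $G=(V,E,w,\mu)$ be a simple undirected graph on $V=\{1,\dots,n\}$ with positive edge weights $w_{ij}$ and positive vertex weights $\mu_i$. Its balanced cut value is

$$h(G)=\min_{\emptyset\ne S\subsetneq V}\frac{|E(S,S^c)|}{\min\{\operatorname{vol}(S),\operatorname{vol}(S^c)\}},\tag{1.1}$$

where $|E(S,S^c)|$ is the weight of the edges leaving $S$ and $\operatorname{vol}(S)=\sum_{i\in S}\mu_i$. The choices $\mu_i=d_i:=\sum_jw_{ij}$ and $\mu_i=1$ give the Cheeger cut and the sparsest cut. The size of a single best cut has been studied for all regular graphs [1], for random ones [9] and for locally treelike ones [10]. This paper concerns the whole set of good cuts. How many cuts of a given volume and quality must a graph have, and which graphs have the fewest?

Two equivalent continuous formulations of (1.1) are available:

$$h(G)=\min_{x\text{ nonconstant}}\frac{I(x)}{N(x)}=\min_{x\text{ nonconstant}}\frac{I^*(x)}{N(x)},\tag{1.2}$$

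where $N(x)=\min_{a\in\mathbb R}\sum_i\mu_i|x_i-a|$ and

$$I(x)=\sum_{\{i,j\}\in E}w_{ij}|x_i-x_j|,\qquad I^*(x)=\sum_{\{i,j\}\in E}w_{ij}\big(2\|x\|_\infty-|x_i+x_j|\big).$$

The first is classical [6, 13]. Shao and Yang [18] introduced the second, built a simple inverse power method on it, and asked how the two differ. Our starting point is that they are the extremes of one object. Call $z=(x,c)\in[-1,1]^V\times\mathbb R^E$ a *fractional cut* if, on every edge,

$$p_{ij}(\sigma_i,\sigma_j)=\tfrac14(1+x_i\sigma_i+x_j\sigma_j+c_{ij}\sigma_i\sigma_j),\qquad \sigma_i,\sigma_j\in\{\pm1\},$$

is a probability distribution. Its marginals are $p_i(\sigma_i)=\frac12(1+x_i\sigma_i)$ and $p_j$. The condition amounts to the Fréchet bounds $|x_i-x_j|\le1-c_{ij}\le2-|x_i+x_j|$. So for fixed $x$ with $\|x\|_\infty=1$, the value

$$\operatorname{cut}(z)=\tfrac12\sum_{\{i,j\}\in E}w_{ij}(1-c_{ij})$$

ranges exactly from $I(x)/2$ to $I^*(x)/2$. Rounding $x$ at a random threshold realizes the lower end but loses control of the volume. Rounding the vertices independently keeps the volume but forces $c_{ij}=x_ix_j$.

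The Bethe approximation [22] predicts that a fractional cut stands for about $\exp\mathcal S(z)$ true cuts, where $H$ denotes Shannon entropy and

$$\mathcal S(z)=\sum_{i\in V}H(p_i)+\sum_{\{i,j\}\in E}\big[H(p_{ij})-H(p_i)-H(p_j)\big].\tag{1.3}$$

Put $A_{ij}=p_{ij}(1,1)p_{ij}(-1,-1)$ and $B_{ij}=p_{ij}(1,-1)p_{ij}(-1,1)$. Suppose that every vertex has at most $\Delta$ neighbors, $\Delta\ge3$, and that for some $\tau>0$,

$$B_{ij}\le A_{ij}\le\Big(\frac{1+\tau}{1-\tau}\Big)^2B_{ij}\ \text{ on every edge},\qquad \lambda:=(\Delta-1)\tau^2<1.\tag{1.4}$$

The value $\lambda=1$ is the Kesten–Stigum threshold. We prove in Theorem 3.4 that there is a random $\sigma\in\{\pm1\}^V$ with

$$\mathbb E\sigma_i=x_i,\qquad \mathbb E\sigma_i\sigma_j\ge c_{ij}\ \text{ on every edge},\qquad H(\sigma)\ge\mathcal S(z),\tag{1.5}$$

$$0\le\operatorname{Cov}(\sigma_j,\sigma_k)\le\frac{6}{1-\lambda}\,\lambda^{\operatorname{dist}(j,k)/4}\qquad\text{for all }j,k\in V.\tag{1.6}$$

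Property (1.5) alone follows by duality from Ruozzi's theorem [16], conjectured in [19], that the Bethe partition function of a ferromagnet is a lower bound. The cut obtained that way may be a mixture of very small and very large sets. The decay (1.6) excludes this and makes the volume concentrate. This rounding theorem is our first contribution.

For the extremal question, let $G$ be an unweighted $\Delta$-regular graph and define

$$\mathcal N_G(\alpha,\gamma)=\#\{S:\ |S|=\lfloor\alpha n\rfloor,\ |E(S,S^c)|\le\gamma|E|\},$$

$$\Sigma(\alpha,\gamma)=\tfrac\Delta2H\big(\alpha-\tfrac\gamma2,\tfrac\gamma2,\tfrac\gamma2,1-\alpha-\tfrac\gamma2\big)-(\Delta-1)H(\alpha,1-\alpha).$$

For an explicit $\gamma_*(\alpha)$, Theorem 4.1 gives

$$\lim_{n\to\infty}\frac1n\log\min_G\mathcal N_G(\alpha,\gamma)=\Sigma(\alpha,\gamma)\qquad\text{for }\gamma_*(\alpha)<\gamma\le2\alpha(1-\alpha).\tag{1.7}$$

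The minimum is over all $\Delta$-regular graphs on $n$ vertices, and random regular graphs attain the limit. For bisections,

$$\gamma_*(\tfrac12)=\frac12-\frac1{2\sqrt{\Delta-1}},$$

and (1.7) fails for every $0<\gamma<\gamma_*(\frac12)$ (Theorem 4.3). For example, every large cubic graph has at least $1.33^n$ bisections that cut at most 15% of its edges, while a typical cubic graph has fewer than $1.34^n$. This sharp extremal result is our second contribution.

Eq. (1.7) is the analogue for cuts of the theorems of Schrijver [17] and Csikvári [8] on matchings of a given size in regular bipartite graphs. The new difficulty is that the Bethe free energy is not concave in $\alpha$ once $(\Delta-1)\tau>1$, so no external field selects the bisections. The closest earlier result is that of Gheissari, Perkins and Yap [12], who computed the fixed-magnetization Ising free energy of *random* regular graphs up to the Kesten–Stigum threshold. Corollary 4.2 shows that their value is a lower bound for *every* regular graph, and recovers it for random ones. Montanari and Ren [15] compute Ising free energies under a spectral condition, which on treelike regular graphs with constant coupling $\beta$ requires $4|\beta|\sqrt{\Delta-1}<1$.

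The proof borrows three ideas. Fixing one vertex at a time and using convexity is the clamping argument of Weller and Jebara [21]. The link between the Hessian of (1.3) and non-backtracking walks is due to Watanabe and Fukumizu [20]. Projecting a function from a covering space by a root of a sum of squares is a classical device [5]. What is new is the use of this projection as the direction of clamping. It stays localized as long as $(\Delta-1)\tau^2<1$, whereas the sum of the influences themselves is controlled only for $(\Delta-1)\tau<1$.

Section 2 collects two facts about fractional cuts. Section 3 proves the rounding theorem. Section 4 compares arbitrary graphs with random ones and treats couplings of both signs, and Section 5 concludes. Logarithms are natural. We identify $\sigma\in\{\pm1\}^V$ with the set $S=\{i:\sigma_i=1\}$ and with the fractional cut $z^\sigma=(\sigma,(\sigma_i\sigma_j)_{\{i,j\}\in E})$.

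## 2. Fractional cuts

Let $\mathcal L$ be the polytope of fractional cuts. The function $\mathcal S$ is continuous on $\mathcal L$, and $\mathcal S(z^\sigma)=0$. We allow the bound in (1.4) to depend on the edge. Given numbers $\tau_{ij}\in[0,1)$, let

$$\Omega_\tau=\Big\{z\in\mathcal L:\ B_{ij}\le A_{ij}\le\Big(\frac{1+\tau_{ij}}{1-\tau_{ij}}\Big)^2B_{ij}\ \text{ for all }\{i,j\}\in E\Big\}.$$

This set is compact and contains every $z^\sigma$.

Borrowing a term from [18], we call a vertex $i$ *partitioned* if $|x_i|=1$, and *free* otherwise. If an edge has a partitioned end, then $p_{ij}=p_i\otimes p_j$, and we set $\rho_{ij}=0$. If both ends are free, we set

$$\rho_{ij}=\frac{c_{ij}-x_ix_j}{s_is_j},\qquad s_i=\sqrt{1-x_i^2}.$$

**Lemma 2.1.** *Let $z\in\mathcal L$, let $\{i,j\}$ be an edge with two free ends, and write $A=A_{ij}$, $B=B_{ij}$. Then $A+B>0$, the sign of $\rho_{ij}$ is that of $A-B$, and*

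$$|\rho_{ij}|\le\frac{|\sqrt A-\sqrt B|}{\sqrt A+\sqrt B}.$$

*In particular, if $z\in\Omega_\tau$, then all four entries of $p_{ij}$ are positive and $0\le\rho_{ij}\le\tau_{ij}$.*

*Proof.* If $A=B=0$, then the table $p_{ij}$ has a zero row or a zero column, so one end is partitioned. Direct expansion gives $c_{ij}-x_ix_j=4(A-B)$. By the Cauchy–Schwarz inequality,

$$s_i^2=4\big(p_{ij}(1,1)+p_{ij}(1,-1)\big)\big(p_{ij}(-1,-1)+p_{ij}(-1,1)\big)\ge4(\sqrt A+\sqrt B)^2,$$

and the same holds for $s_j^2$. This proves the bound. On $\Omega_\tau$, either of $A,B$ vanishes only if the other does, so both are positive. $\square$

A walk is *non-backtracking* if no step immediately reverses the preceding one. Let $\mathcal W(o,j)$ be the set of such walks from $o$ to $j$, including the empty walk when $o=j$. For a walk $\omega$, let $\tau(\omega)$ and $\rho(\omega)$ be the products of the edge values over its steps. Define the symmetric matrix $U$ by

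$$U_{oj}=\Big(\sum_{\omega\in\mathcal W(o,j)}\tau(\omega)^2\Big)^{1/2}.\tag{2.1}$$

Throughout Section 3 we assume that these sums are finite. By the *uniform case* we mean that every vertex has at most $\Delta$ neighbors, $\Delta\ge3$, that $\tau_{ij}\equiv\tau>0$, and that $\lambda=(\Delta-1)\tau^2<1$.

**Lemma 2.2.** *In the uniform case $U$ is finite, and*

$$(U^2)_{jk}=\sum_oU_{oj}U_{ok}\le\frac{3}{1-\lambda}\lambda^{\operatorname{dist}(j,k)/4}.$$

*Proof.* At most $\frac32(\Delta-1)^\ell$ non-backtracking walks of length $\ell$ start at $j$. Hence, for every real $r\ge0$,

$$\sum_{o:\ \operatorname{dist}(o,j)\ge r}U_{oj}^2\le\frac{3\lambda^r}{2(1-\lambda)}.$$

Every vertex $o$ is at distance at least $\operatorname{dist}(j,k)/2$ from $j$ or from $k$. Split the sum over $o$ accordingly, and apply the Cauchy–Schwarz inequality to each part. $\square$

## 3. Clamping method

We partition the vertices one at a time. Choosing the side of a free vertex $o$ produces entropy $H(p_o)$, so we look for a direction along which $\mathcal S-H(p_o)$ has nonnegative second derivative. The direction must keep us in $\Omega_\tau$ and must be small far from $o$.

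The second variation of $\mathcal S$ will be expressed by the quadratic form

$$Q_z(u)=\sum_{j\in V}u_j^2+\sum_{\{i,j\}\in E}\frac{\rho_{ij}^2(u_i^2+u_j^2)-2\rho_{ij}u_iu_j}{1-\rho_{ij}^2}.\tag{3.1}$$

### 3.1. Direction selection

Fix $z\in\Omega_\tau$ and a free vertex $o$, and put

$$u_j=\Big(\sum_{\omega\in\mathcal W(o,j)}\rho(\omega)^2\Big)^{1/2}.\tag{3.2}$$

Then $u_o\ge1$, and $u_j=0$ at every partitioned vertex. Lemma 2.1 gives $0\le u_j\le U_{oj}$.

**Lemma 3.1.** *The vector (3.2) satisfies $Q_z(u)\le1$, and $u_i\ge\rho_{ij}u_j$ for all adjacent $i,j$.*

*Proof.* For adjacent $i,j$, let $X_{ij}$ be the sum of $\rho(\omega)^2$ over those $\omega\in\mathcal W(o,i)$ that do not end with the step $j\to i$. These are exactly the walks that can be extended by the step $i\to j$. Classifying walks by their last step gives

$$\sum_ju_j^2=1+\sum_{\{i,j\}\in E}\rho_{ij}^2(X_{ij}+X_{ji}).\tag{3.3}$$

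It also gives, on each edge and with $\rho=\rho_{ij}$,

$$u_i^2=X_{ij}+\rho^2X_{ji},\qquad u_j^2=\rho^2X_{ij}+X_{ji}.$$

Thus $u_i^2-\rho^2u_j^2=(1-\rho^4)X_{ij}\ge0$, which is the second claim.

The Cauchy–Schwarz inequality gives $u_iu_j\ge\rho(X_{ij}+X_{ji})$. Since $\rho\ge0$, the term of this edge in (3.1) is at most

$$\frac{\rho^2(1+\rho^2)-2\rho^2}{1-\rho^2}(X_{ij}+X_{ji})=-\rho^2(X_{ij}+X_{ji}).$$

Summing over the edges and using (3.3) yields $Q_z(u)\le1$. $\square$

The Cauchy–Schwarz step is an equality on a tree, and cycles can only lower the edge terms. This is why no girth assumption is needed.

Next we turn a vector into a curve. Let $z\in\mathcal L$ be such that $p_{ij}>0$ on every edge with two free ends, and let $u\in\mathbb R^V$ vanish at the partitioned vertices. Define $z(t)$ as follows.

- At each vertex, $x_j(t)=x_j+ts_ju_j$.
- On an edge with $\rho_{ij}=0$, $c_{ij}(t)=x_i(t)x_j(t)$.
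- On an edge with $\rho=\rho_{ij}\ne0$, write $\xi_i=(\sigma_i-x_i)/s_i$ and take the table

$$p_{ij}^t=p_{ij}\cdot(1+ta\xi_i+tb\xi_j),\qquad a=\frac{u_i-\rho u_j}{1-\rho^2},\quad b=\frac{u_j-\rho u_i}{1-\rho^2}.\tag{3.4}$$

Let $D_o$ be the set of $\zeta\in\mathbb R^V\times\mathbb R^E$ with $0\le\zeta_j\le U_{oj}$ at each vertex and $|\zeta_{ij}|\le U_{oi}+U_{oj}$ on each edge.

**Lemma 3.2.**

1. *For small $|t|$, the point $z(t)$ lies in $\mathcal L$, and $\mathcal S(z(t))$ is smooth in $t$. At $t=0$,*
$$\frac{d^2}{dt^2}H(p_j^t)=-u_j^2,\qquad\frac{d^2}{dt^2}\mathcal S(z(t))=-Q_z(u).$$
2. *If $z\in\Omega_\tau$ and $u$ is given by (3.2), then $z(t)\in\Omega_\tau$ for small $|t|$. Moreover $z(t)=z+t\zeta+t^2\zeta'$, where $\zeta\in D_o$, the vertex components of $\zeta'$ vanish, and its edge components are nonnegative.*

*Proof.* (1) Under $p_{ij}$, the variables $\xi_i,\xi_j$ have mean $0$, variance $1$ and covariance $\rho$. Since $a+\rho b=u_i$ and $\rho a+b=u_j$, the table (3.4) has total mass $1$ and means $x_i(t),x_j(t)$. It is positive for small $|t|$. Hence $z(t)\in\mathcal L$.

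For a positive distribution $p$ and a function $f$ with $\mathbb E_pf=0$, the second derivative of $H(p\cdot(1+tf))$ at $0$ is $-\mathbb E_pf^2$. At a free vertex $f=u_j\xi_j$, which gives $-u_j^2$. For (3.4) we get

$$-(a^2+2\rho ab+b^2)=-\frac{u_i^2-2\rho u_iu_j+u_j^2}{1-\rho^2}.$$

Partitioned vertices and edges with $\rho_{ij}=0$ contribute zero to (1.3) for all small $t$. Adding the terms gives $-Q_z(u)$.

(2) On an edge with $\rho_{ij}=0$, the table remains a product, so $A_{ij}=B_{ij}$ along the curve. There

$$|\zeta_{ij}|=|s_iu_ix_j+s_ju_jx_i|\le u_i+u_j,\qquad \zeta'_{ij}=s_is_ju_iu_j\ge0.$$

On an edge with $\rho>0$, Lemma 3.1 gives $a,b\ge0$. The factor $f=1+ta\xi_i+tb\xi_j$ satisfies

$$f(1,1)f(-1,-1)-f(1,-1)f(-1,1)=-\frac{4t^2ab}{s_is_j}\le0.$$

So $A_{ij}/B_{ij}$ does not exceed its value at $t=0$. That value is greater than $1$, so the ratio also stays above $1$ for small $|t|$. On such an edge $\zeta'_{ij}=0$, and

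$$|\zeta_{ij}|=\big|\mathbb E[\sigma_i\sigma_j(a\xi_i+b\xi_j)]\big|\le a+b=\frac{u_i+u_j}{1+\rho}\le u_i+u_j.$$

Finally, $0\le\zeta_j=s_ju_j\le U_{oj}$. $\square$

### 3.2. Local analysis

Call a continuous function $g:\mathbb R^V\times\mathbb R^E\to\mathbb R$ a *test function with constants* $\Gamma_o\ge0$, $o\in V$, if it is nondecreasing in each edge coordinate and

$$g(z+t\zeta)+g(z-t\zeta)-2g(z)\ge-\Gamma_ot^2\qquad\text{for all }z,\ t,\ o\text{ and }\zeta\in D_o.\tag{3.5}$$

Write $\Gamma(g)=\sum_o\Gamma_o$. A nonnegative combination of test functions is a test function, with the same combination of the constants. Concave quadratic penalties on the volume are allowed, and this is what lets us enforce balance.

**Theorem 3.3 (nonlinear Bethe bound).** *For every test function $g$ and every $z\in\Omega_\tau$,*

$$\log\sum_{\sigma\in\{\pm1\}^V}\exp g(z^\sigma)\ \ge\ \mathcal S(z)+g(z)-\Gamma(g).$$

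*Proof.* Let $F$ be obtained from $\Omega_\tau$ by fixing some of the coordinates $x_i$ at values in $\{\pm1\}$. It is compact and nonempty. Put $M(F)=\max_F(\mathcal S+g)$. Let $o$ be a vertex whose coordinate has not been fixed, and put $M_\pm=M(F\cap\{x_o=\pm1\})$. We claim that

$$M(F)\le\log\big(e^{M_+}+e^{M_-}\big)+\Gamma_o.\tag{3.6}$$

Take $\eta>\Gamma_o$, and let $z$ maximize over $F$ the continuous function

$$\Psi=\mathcal S+g-(1+\eta)H(p_o)-\frac{1+x_o}2M_+-\frac{1-x_o}2M_-.$$

Suppose that $o$ is free at $z$. The curve of Lemma 3.2(2) moves no partitioned vertex, so it stays in $F$ for small $|t|$. Monotonicity of $g$ gives $g(z(\pm t))\ge g(z\pm t\zeta)$. By Lemma 3.2(1) and (3.5),

$$\liminf_{t\to0}\frac{\Psi(z(t))+\Psi(z(-t))-2\Psi(z)}{t^2}\ \ge\ -Q_z(u)-\Gamma_o+(1+\eta)u_o^2.$$

By Lemma 3.1 and $u_o\ge1$, the right side is at least $\eta-\Gamma_o>0$. This contradicts the maximality of $z$.

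Hence $x_o=\pm1$ at the maximizer. There $\Psi\le0$ by the definition of $M_\pm$, so $\Psi\le0$ on all of $F$. Since $H(p_o)\le1$, every point of $F$ satisfies

$$\mathcal S+g\le H(p_o)+p_o(1)M_++p_o(-1)M_-+\eta\le\log\big(e^{M_+}+e^{M_-}\big)+\eta.$$

Letting $\eta\downarrow\Gamma_o$ proves (3.6).

Now apply (3.6) to $o=1,\dots,n$ in turn. When all coordinates are fixed, $F$ is a single point $z^\sigma$ and $M(F)=g(z^\sigma)$. The theorem follows. $\square$

### 3.3. Balanced rounding

Let $d=(d_1,\dots,d_n)$ be the vector of weighted degrees, and write $y_+=\max\{y,0\}$.

**Theorem 3.4 (rounding with Bethe entropy).** *For every $z=(x,c)\in\Omega_\tau$ there is a random cut $\sigma$ that satisfies (1.5) and*

$$0\le\operatorname{Cov}(\sigma_j,\sigma_k)\le2(U^2)_{jk}\qquad\text{for all }j,k\in V,\tag{3.7}$$

$$\mathbb E\big(|E(S,S^c)|-\operatorname{cut}(z)\big)_+^2\le\tfrac12\|Ud\|_2^2.\tag{3.8}$$

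*In the uniform case it satisfies (1.6).*

*Proof.* The following functions of $z'=(x',c')$ are test functions.

- The coordinates $x'_j$, $-x'_j$ and $c'_{ij}$, with $\Gamma_o=0$.
- The products $(x'_j-x_j)(x'_k-x_k)$, with $\Gamma_o=0$, since $\zeta_j\zeta_k\ge0$ on $D_o$.
- Their negatives, with $\Gamma_o=2U_{oj}U_{ok}$.
- The function $-(\operatorname{cut}(z')-\operatorname{cut}(z))_+^2$, with $\Gamma_o=\frac12(Ud)_o^2$.

For the last one, a step $t\zeta$ with $\zeta\in D_o$ changes $\operatorname{cut}$ by at most $\frac{|t|}2(Ud)_o$. The second difference of $y\mapsto y_+^2$ with step $r$ is at most $2r^2$, which gives the stated constant.

List these functions as $g_1,\dots,g_m$. For a law $\nu$ on $\{\pm1\}^V$ and $y\in[0,\infty)^m$, put

$$L(\nu,y)=H(\nu)+\sum_{r=1}^my_r\big(\mathbb E_\nu g_r(z^\sigma)-g_r(z)+\Gamma(g_r)\big).$$

The Gibbs variational principle says that $\max_\nu\{H(\nu)+\mathbb E_\nu f\}=\log\sum_\sigma e^{f(\sigma)}$. Theorem 3.3, applied to $\sum_ry_rg_r$, therefore gives $\max_\nu L(\nu,y)\ge\mathcal S(z)$ for every $y$.

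The function $L$ is continuous, concave in $\nu$ and affine in $y$, and the simplex of laws is compact. By the minimax theorem, a single law $\nu$ satisfies $L(\nu,y)\ge\mathcal S(z)$ for all $y$. Taking $y=0$ gives $H(\nu)\ge\mathcal S(z)$. Letting $y_r\to\infty$ gives

$$\mathbb E_\nu g_r(z^\sigma)\ge g_r(z)-\Gamma(g_r)\qquad(r=1,\dots,m).$$

These are the remaining claims of (1.5), together with (3.7) and (3.8). Lemma 2.2 then gives (1.6). $\square$

**Corollary 3.5 (counting at a prescribed volume).** *In the uniform case, suppose that all weights $w_{ij},\mu_i$ are at most $1$. There are $C>0$ and $\delta\in(0,1)$, depending only on $\Delta$ and $\tau$, with the following property. For $n\ge C$ and $z\in\Omega_\tau$, at least $\exp(\mathcal S(z)-Cn^{1-\delta})$ sets $S$ satisfy*

$$\Big|\operatorname{vol}(S)-\sum_i\mu_i\frac{1+x_i}2\Big|\le n^{1-\delta},\qquad|E(S,S^c)|\le\operatorname{cut}(z)+n^{1-\delta}.\tag{3.9}$$

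*Proof.* Let $r=\lfloor\frac12\log_\Delta n\rfloor$. At most $\Delta^r\le\sqrt n$ vertices are at distance less than $r$ from a given vertex. By Lemma 2.2, for some $\delta\in(0,1)$,

$$\sum_{j,k}(U^2)_{jk}\le\frac3{1-\lambda}\big(n^{3/2}+n^2\lambda^{r/4}\big)=O(n^{2-3\delta}).$$

Take the random cut of Theorem 3.4. The variance of its volume and the right side of (3.8) are both $O(n^{2-3\delta})$. By Markov's inequality, (3.9) fails with probability $\varepsilon=O(n^{-\delta})$. For large $n$, the number $K$ of sets satisfying (3.9) is therefore positive. Conditioning on whether (3.9) holds gives

$$\mathcal S(z)\le H(\sigma)\le\log2+\log K+\varepsilon n\log2.\qquad\square$$

## 4. Extremal graphs

In Sections 4.1 and 4.2, graphs are unweighted and $\Delta$-regular, with $\Delta\ge3$ fixed and $\Delta n$ even. We write $\mathbb G_n$ for a uniformly random such graph, and "whp" for "with probability tending to $1$".

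### 4.1. Comparison between arbitrary and random regular graphs

Fix $\alpha\in(0,1)$. The constant fractional cut $x_i=2\alpha-1$, $c_{ij}=1-2\gamma$ has $\mathcal S=n\Sigma(\alpha,\gamma)$ and $\operatorname{cut}=\gamma|E|$. On every edge,

$$\frac{A_{ij}}{B_{ij}}=\kappa(\gamma):=\frac{(2\alpha-\gamma)(2-2\alpha-\gamma)}{\gamma^2}.$$

On $(0,2\alpha(1-\alpha)]$, the function $\kappa$ decreases from $\infty$ to $1$. Since $\partial_\gamma\Sigma=\frac\Delta4\log\kappa$, the function $\Sigma(\alpha,\cdot)$ is increasing and strictly concave there. Define $\gamma_*(\alpha)$ in this interval by

$$\kappa(\gamma_*(\alpha))=\Big(\frac{\sqrt{\Delta-1}+1}{\sqrt{\Delta-1}-1}\Big)^2.$$

**Theorem 4.1 (random graphs have the fewest good cuts).** *Let $\gamma_*(\alpha)<\gamma\le2\alpha(1-\alpha)$. There are $C,\delta>0$ such that every $\Delta$-regular graph $G$ on $n\ge C$ vertices satisfies*

$$\log\mathcal N_G(\alpha,\gamma)\ge n\Sigma(\alpha,\gamma)-Cn^{1-\delta}.$$

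*On the other hand, $\log\mathcal N_{\mathbb G_n}(\alpha,\gamma)\le n\Sigma(\alpha,\gamma)+C\log n$ whp. In particular, (1.7) holds.*

*Proof.* Choose $\tau\in(0,1/\sqrt{\Delta-1})$ with $\kappa(\gamma)<\big(\frac{1+\tau}{1-\tau}\big)^2$, and take $\delta$ from Corollary 3.5. Put $\gamma_n=\gamma-5n^{-\delta}$. For large $n$, the constant fractional cut with parameters $(\alpha,\gamma_n)$ lies in $\Omega_\tau$. Its Bethe entropy is $n\Sigma(\alpha,\gamma)-O(n^{1-\delta})$.

Each set given by Corollary 3.5 can be brought to size $\lfloor\alpha n\rfloor$ by moving at most $2n^{1-\delta}$ vertices. Its cut is then at most

$$\gamma|E|-\tfrac52\Delta n^{1-\delta}+n^{1-\delta}+2\Delta n^{1-\delta}\le\gamma|E|.$$

Each resulting set arises from at most $(n+1)^{2n^{1-\delta}}$ sets. Decreasing $\delta$ to absorb the logarithm proves the lower bound.

For the upper bound we use the pairing model [3], which is a uniform perfect matching of the $\Delta n$ half-edges. It is simple with probability bounded away from $0$, and conditioned on being simple it gives $\mathbb G_n$. Let $K_k$ count the sets of size $\alpha_nn=\lfloor\alpha n\rfloor$ with exactly $k$ cut edges. Put $a=\Delta\alpha_nn$ and $b=\Delta n-a$. Then $K_k=0$ unless $a-k$ and $b-k$ are even and nonnegative. In that case Stirling's formula gives, uniformly in $k$,

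$$\begin{aligned}\mathbb EK_k&=\binom n{\alpha_nn}\binom ak\binom bk\frac{k!\,(a-k-1)!!\,(b-k-1)!!}{(\Delta n-1)!!}\\&=\exp\Big(n\Sigma\big(\alpha_n,\tfrac{2k}{\Delta n}\big)+O(\log n)\Big).\end{aligned}\tag{4.1}$$

For $k\le\gamma\Delta n/2$, replacing $\alpha_n$ by $\alpha$ changes the exponent by $O(1)$. Sum over these $k$, use the monotonicity of $\Sigma(\alpha,\cdot)$, and apply Markov's inequality. $\square$

For $\beta\ge0$, the fixed-magnetization Ising partition function and its Bethe value are

$$Z_G(\alpha,\beta)=\sum_{|S|=\lfloor\alpha n\rfloor}e^{-2\beta|E(S,S^c)|},\qquad\phi(\alpha,\beta)=\max_{0\le\gamma\le2\alpha(1-\alpha)}\{\Sigma(\alpha,\gamma)-\beta\Delta\gamma\}.$$

The maximum is attained only at the point $\gamma_\beta$ where $\kappa(\gamma_\beta)=e^{4\beta}=\big(\frac{1+\tanh\beta}{1-\tanh\beta}\big)^2$.

**Corollary 4.2 (minimum free energy).** *If $(\Delta-1)\tanh^2\beta\le1$, then for every $\alpha\in(0,1)$,*

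$$\lim_{n\to\infty}\frac1n\log\min_GZ_G(\alpha,\beta)=\phi(\alpha,\beta).$$

*Moreover, $\frac1n\log Z_{\mathbb G_n}(\alpha,\beta)$ converges in probability to the same value.*

*Proof.* We have $Z_G\ge\mathcal N_G(\alpha,\gamma)e^{-\beta\Delta\gamma n}$ and $\gamma_\beta\ge\gamma_*(\alpha)$. The lower bound follows from Theorem 4.1 by letting $\gamma\to\gamma_\beta$ within its range.

For the upper bound on $\mathbb G_n$, apply (4.1) to the sets that cut at most a fraction $\gamma_0=2\alpha(1-\alpha)$ of the edges. The other sets contribute at most $\binom n{\alpha_nn}e^{-\beta\Delta\gamma_0n}$. This is at most $e^{n\phi+o(n)}$, because $\Sigma(\alpha,\gamma_0)=H(\alpha,1-\alpha)$. $\square$

### 4.2. Sharpness of the threshold

The next proof uses a non-backtracking statistic of the kind used in [2] to detect planted partitions.

**Theorem 4.3 (failure beyond the threshold).** *Let $n$ be even.*

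1. *If $0<\gamma<\gamma_*(\frac12)$, there is $\varepsilon>0$ such that whp $\mathcal N_{\mathbb G_n}(\frac12,\gamma)\le\exp\big(n\Sigma(\frac12,\gamma)-\varepsilon n\big)$.*
2. *If $(\Delta-1)\tanh^2\beta>1$, there is $\varepsilon>0$ such that whp $Z_{\mathbb G_n}(\frac12,\beta)\le\exp\big(n\phi(\frac12,\beta)-\varepsilon n\big)$.*

*Proof.* Fix $0<\gamma<\gamma_*(\frac12)$ and put $q=\Delta-1$. Since $(1-2\gamma)\sqrt q>1$, we can fix $\ell\ge1$ with

$$q^\ell(1-2\gamma)^\ell\ge4\ell q^{\ell/2}.$$

Let $T(\sigma)$ be the sum of $\sigma_i\sigma_j$ over all non-backtracking walks of length $\ell$, where $i$ and $j$ are the first and last vertices of the walk.

On a simple $\Delta$-regular graph with adjacency matrix $W$, we have $T(\sigma)=\sigma^{\mathsf T}P_\ell(W)\sigma$. Here $P_\ell$ is the non-backtracking polynomial, given by

$$P_\ell(2\sqrt q\cos\varphi)=q^{\ell/2}\,\frac{\sin(\ell+1)\varphi-q^{-1}\sin(\ell-1)\varphi}{\sin\varphi}.$$

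Thus $|P_\ell|\le2\ell q^{\ell/2}$ on $[-2\sqrt q,2\sqrt q]$. Friedman's theorem [11, 4] states that for each $\eta>0$, whp all eigenvalues of $\mathbb G_n$ on the orthogonal complement of the constants have modulus at most $2\sqrt q+\eta$. By continuity of $P_\ell$, whp every bisection $\sigma$ of $\mathbb G_n$ satisfies

$$T(\sigma)\le3\ell q^{\ell/2}n.\tag{4.2}$$

Now fix a bisection $\sigma$, and condition the pairing model on having $k=\gamma'\Delta n/2$ cut edges, where $\gamma'\le\gamma$. In this model, a non-backtracking walk leaves each vertex by a half-edge other than the one by which it entered. Reveal the pairs along one such walk. With probability $1-O(1/n)$ it visits distinct vertices, and while it does so each step crosses the cut with conditional probability $\gamma'+O(1/n)$. Hence, uniformly in $k$,

$$\mathbb ET(\sigma)=n\Delta q^{\ell-1}(1-2\gamma')^\ell+O(1)\ge4\ell q^{\ell/2}n-O(1).$$

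The conditioned pairing is obtained from any fixed pairing with $k$ cut edges by permuting the half-edges on each side uniformly and independently. A transposition changes at most two pairs, so it changes $T$ by $O(1)$. The bounded differences inequality for permutations [14] shows that (4.2) has conditional probability at most $e^{-2\varepsilon_1n}$ for large $n$, where $\varepsilon_1>0$ does not depend on $k$.

We multiply (4.1) by this probability, apply Markov's inequality, and use that whp all bisections satisfy (4.2). This shows that whp, for all $k\le\gamma\Delta n/2$ simultaneously,

$$K_k\le\exp\Big(n\Sigma\big(\tfrac12,\tfrac{2k}{\Delta n}\big)-\varepsilon_1n\Big).\tag{4.3}$$

Summing over $k$ proves (1).

In (2) we have $\gamma_\beta=\frac12(1-\tanh\beta)<\gamma_*(\frac12)$. Choose $\gamma$ strictly between these two numbers. By (4.3), the terms of $Z$ with $k\le\gamma\Delta n/2$ are exponentially smaller than $e^{n\phi}$. The other terms are bounded as in Corollary 4.2. They are exponentially smaller as well, because $\gamma_\beta<\gamma$ is the unique maximizer in the definition of $\phi$. $\square$

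**Remark 4.4.** The rounding theorem also fails for $\lambda>1$, whatever uniform rate of decay replaces (1.6). Take $x=0$ and $c_{ij}=\tau=\tanh\beta$ on $\mathbb G_n$. Decay of correlations would make the random cut a bisection up to $o(n)$ vertices whp. Correcting it to an exact bisection changes its entropy and its expected cut by $o(n)$. Then (1.5) and the Gibbs principle would give $\log Z_{\mathbb G_n}(\frac12,\beta)\ge n\phi(\frac12,\beta)-o(n)$, contradicting Theorem 4.3.

### 4.3. Large cuts and couplings of both signs

The part of $\mathcal L$ on the side of $I^*$ has negative correlations, and there cycles need not help. Truncating (3.2) still gives a bound. Given nonzero couplings $J_{ij}$, call a cycle *frustrated* if the product of its couplings is negative.

**Theorem 4.5 (Bethe bound for signed couplings).** *Let every vertex of $G$ have at most $\Delta$ neighbors, $\Delta\ge3$. Suppose that $0<|\tanh J_{ij}|\le\tau$ on every edge, that $\lambda=(\Delta-1)\tau^2<1$, and that no cycle of length at most $2R+1$ is frustrated, where $R\ge1$. Let $f\in\mathbb R^V$ and $g(z)=\sum_if_ix_i+\sum_{\{i,j\}\in E}J_{ij}c_{ij}$. Then*

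$$\log\sum_\sigma\exp g(z^\sigma)\ \ge\ \max_{\mathcal L}(\mathcal S+g)-3\lambda^{R+1}n.$$

*Proof.* Follow the proof of Theorem 3.3 with $\mathcal L$ in place of $\Omega_\tau$ and $\Gamma_o=3\lambda^{R+1}$. We only need to show that $o$ is not free at a maximizer $z$ of $\Psi$. Suppose that it is.

Consider an edge with two free ends. The derivative of $\Psi$ in $c_{ij}$ is $J_{ij}-\frac14\log(A_{ij}/B_{ij})$. It tends to $+\infty$ at the left end of the feasible interval and to $-\infty$ at the right end. Hence $p_{ij}>0$ and $A_{ij}/B_{ij}=e^{4J_{ij}}$ at $z$. By Lemma 2.1, $\rho_{ij}$ has the sign of $J_{ij}$, and $0<|\rho_{ij}|\le\tau$.

Define $|u_j|$ by (3.2), using only walks of length at most $R$. Give $u_j$ the sign of the product of the couplings along a shortest path from $o$ to $j$. If $i,j$ are adjacent and $u_iu_j\ne0$, their two paths and the edge $\{i,j\}$ form a closed walk of length at most $2R+1$. The edges that it uses an odd number of times decompose into cycles, none of which is frustrated. Therefore $\rho_{ij}u_iu_j\ge0$.

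Define $X_{ij}$ as in Lemma 3.1 using walks of length at most $R-1$. Define $Y_{ij}$ in the same way using walks of length exactly $R$. Then (3.3) still holds, and

$$u_i^2=X_{ij}+Y_{ij}+\rho_{ij}^2X_{ji},\qquad\rho_{ij}u_iu_j\ge\rho_{ij}^2(X_{ij}+X_{ji}).$$

The computation in Lemma 3.1, together with $\tau^2<\frac12$, now gives

$$Q_z(u)\le1+\sum_{\{i,j\}\in E}\frac{\rho_{ij}^2(Y_{ij}+Y_{ji})}{1-\rho_{ij}^2}\le1+\frac{\Delta(\Delta-1)^R\tau^{2R+2}}{1-\tau^2}\le1+\Gamma_o.$$

Here $\rho_{ij}=0$ only on edges with a partitioned end. So the curve $z(t)$ is affine in $t$, and so is $g(z(t))$. By Lemma 3.2(1), the second derivative of $\Psi(z(t))$ at $0$ is $-Q_z(u)+(1+\eta)u_o^2\ge\eta-\Gamma_o>0$. This contradicts maximality. $\square$

Take $f=0$ and $J_{ij}=-\beta$ with $(\Delta-1)\tanh^2\beta<1$, and evaluate $\mathcal S+g$ at $x=0$, $c_{ij}=-\tanh\beta$. This shows that $\Delta$-regular graphs whose odd girth tends to infinity have antiferromagnetic free energy at least $\log2+\frac\Delta2\log\cosh\beta-o(1)$ per vertex. By [7], random regular graphs attain this value below the Kesten–Stigum threshold and fall strictly below it beyond the threshold.

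## 5. Conclusions

Between the two continuous formulations (1.2) lies a polytope of fractional cuts. On its attractive part below the Kesten–Stigum threshold, every point can be rounded on every graph with its marginals and its Bethe entropy preserved, and with decaying correlations. This determines, at each fixed degree and to exponential order, the least possible number of good cuts of a given volume in that range. Random regular graphs are minimizers, and for bisections the formula holds in no larger range.

Several questions remain open. The rounding theorem is an existence result, although its direction (3.2) is explicit and may lead to a fast sampler. It does not give the approximation ratio asked for in [18]. For $\alpha\ne\frac12$, we do not know the largest range of $\gamma$ in which (1.7) holds. Finally, Theorem 4.3 rules out the Bethe value beyond the threshold, but it leaves open whether random regular graphs of a fixed degree remain minimizers there.
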